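# Compiling Neural Programs with an Optimal Logarithmic Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann's compiler for the language NEL turns a program of length $L$ that executes $T$ commands into a recurrent network with $O(L)$ neurons and running time $O(T)$. We show that $O(L)$ neurons suffice for time $O(T/\log L+I+1)$, where $I$ counts the input and output statements executed. The simulation is exact and covers real variables, lists, counters and recursive calls. It assumes declared types of bounded size, linear real arithmetic whose tests have a margin, and parallel branches that do not interfere. The weights become polynomials in the constants of the program, which we show to be unavoidable. The logarithmic gain is optimal in the worst case. For a fixed non-recursive program on binary lists and finite types, without input and output statements, we also find the leading constant: after a short start-up, $N$ neurons perform $(1-o(1))\log_2N$ list deletions per update, and in general no more is possible.

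## 1 Introduction

A recurrent network can be programmed as well as trained. Siegelmann (1994) made this precise with a Pascal-like language, NEL, and a compiler from NEL to networks of analog neurons. Her main theorem bounds the size of the network by the length $L$ of the program, and its running time by the number $T$ of commands executed, both up to constant factors.

On sequential code such a network is mostly idle. All its neurons are updated at every step, but only those of one statement advance the computation. We ask how much faster the network can be if the others are put to work. Under the conventions of Section 2 (bounded declared types, linear real arithmetic with margins in tests, no interference between parallel branches), we prove the following.

1. **The same size gives a logarithmic speed-up.** With $O(L)$ neurons the time is $O(T/\log L+I+1)$, where $I$ counts the input and output statements executed. More generally, let $w=O(L)$ count the variables and the long linear expressions, and fix $\varepsilon>0$. For every $N\ge w+L^{1/2+\varepsilon}$, there is a network of size $O(N)$ with time $O(T/\log N+I+1)$. A program with few variables and few long expressions thus gets a network that is both smaller and faster than before.
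2. **For list programs the rate is $\log_2N$.** Fix a non-recursive program on binary lists and finite types, with no input or output statements. For large $N$, a network of $N$ neurons runs it in $(1+o(1))B/\log_2N+O(\log N)$ updates, where $B$ counts only the Cdr operations.
3. **Both rates are optimal.** One short list program needs at least $(B-1)/\log_2(2N+1)$ updates on every network of $N$ neurons, whatever its real weights.

The speed-up has two costs. The number of connections may be superlinear in $L$. Also, the weights are polynomials in the constants of the program, whereas Siegelmann's compiler uses the constants themselves. We prove that the second cost cannot be avoided.

### 1.1 The Network Model

We use the model of Siegelmann (1994), with one input line $u$:

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}x_j(t)+b_iu(t)+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)).$$

The *size* is $N$, and *time* is the number of updates.

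The input variables of a program are the initial values of designated neurons. The other neurons have fixed initial values. Three signal neurons, *request*, *valid* and *done*, take only the values 0 and 1, and at most one of them is on at a time.

- When *request* is on, $u$ carries the next input value. Otherwise $u=0$.
- When *valid* is on, a designated neuron contains the next output value.
- When *done* is first on, designated neurons contain the results.

A network *runs* a program if, on every legal input, these events are exactly those of the program, in the same order.

A quantity is *held* by the network if it is a fixed affine function of the state. It can then be used in the next update at no cost. Write $[\cdot]$ for a truth value. For $y\in[0,1]$, bits $b,b_i$, and integers $n,j$,

$$\begin{gathered}\sigma(y)=y,\qquad \sigma(y+b-1)=by,\qquad \sigma(n-j+1)=[n\ge j],\\ \sigma\Big(\sum_{i=1}^r b_i-r+1\Big)=\bigwedge_i b_i,\qquad \sigma\Big(\sum_{i=1}^r b_i\Big)=\bigvee_i b_i.\end{gathered}\tag{1}$$

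The *one-hot code* of $n$ is the vector of bits $[n=j]=[n\ge j]-[n\ge j+1]$.

### 1.2 The Computational Power

With rational weights these networks simulate Turing machines at one step per update (Siegelmann & Sontag 1995). The simulation stores a binary list $\omega_1\cdots\omega_n$ in one neuron, as the number

$$\operatorname{code}(\omega)=\sum_{i=1}^n(2\omega_i+1)4^{-i}.\tag{2}$$

NEL uses the same code, and so do we. In particular, our networks receive their inputs without any recoding.

A one-tape machine on the symbols 0 and 1 is a list program with one Cdr per head move. Our second result therefore raises the simulation rate for such a machine to $(1-o(1))\log_2N$ steps per update.

### 1.3 Previous Related Work

Siegelmann (1994) is our closest predecessor. Further compilers were given by Gruau, Ratajszczak and Wiber (1995) and by Neto, Siegelmann and Costa (2003). More recently, Velez-Ginorio et al. (2025) compile a language with iteration to linear recurrent neurons. Abadie, Hutter and Bölcskei (2026) simulate Turing machines equipped with real registers. Bournez, Cohen and Wurm (2026) simulate Turing machines at width four, using many layers per step. To our knowledge, none of these works gives a general running time below the order of the execution measure.

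Executing several steps by one table lookup is an old idea. It underlies the linear speed-up theorem (Hartmanis & Stearns 1965) and the logarithmic speed-up of Turing machines by random access machines (Hopcroft, Paul, & Valiant 1975). For a fixed Turing machine, combining it with the simulation of Section 1.2 gives a speed-up of order $\log N$, with constants that depend on the machine. This does not give our first result, where the numbers of variables and call sites grow with the program, variables may be real, and only $O(L)$ neurons are available. Nor does it give the leading constant in our second result.

We borrow several tools. Arranging a table in rows and columns is familiar from small networks for finite automata (Indyk 1995; Horne & Hush 1996). Our access to variables uses the superimposed codes of Kautz and Singleton (1964). Extracting many digits in one layer appears in Bartlett et al. (2019). The time lower bound counts linear pieces, following Telgarsky (2016). The counting bound on size follows Bartlett, Maiorov and Meir (1998).

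### 1.4 Programming Networks

**Example 1.1** Let $q$ be the code of a list with at least two entries. According to its first two entries, $16q$ lies in $[5,6)$, $[7,8)$, $[13,14)$ or $[15,16)$. One update computes

$$x_0=\sigma(q),\quad x_1=\sigma(16q-6),\quad x_2=\sigma(16q-12),\quad x_3=\sigma(16q-14).$$

The network now holds both entries. It also holds

$$\operatorname{Cdr}(\operatorname{Cdr}(q))=16x_0-5-2x_1-6x_2-2x_3 .$$

Two deletions have cost one update. □

In general we anticipate all outcomes of the next $k$ commands. Doing so separately at every statement would cost $L2^{\Omega(k)}$ neurons. We avoid this by keeping the anticipated outcomes in the weights and letting all statements share one evaluator.

### 1.5 The Organization of the Paper

Section 2 fixes our conventions for NEL. Section 3 describes the general compiler, and Section 4 the sharper one for list programs. Section 5 proves the lower bounds. Section 6 collects the theorems.

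## 2 Syntax of NEL

Siegelmann (1994) describes the language in outline. We adopt the following conventions.

1. **Types.** Scalar types, sets, arrays and records have sizes bounded by a constant, on which our $O$-bounds may depend. Integers and reals have declared bounded ranges. Counters are unbounded, and so are lists and stacks, whose entries have a scalar type.
2. **Reals.** Real expressions are linear with constant coefficients, and assigned values stay in range. Reals are compared only when a fixed margin separates the two outcomes. Some such condition is needed because networks are continuous.
3. **Control.** A parallel block is either a simultaneous assignment, or a collection of branches none of which writes a variable used by another. For this purpose, input and output count as writing one shared variable. Subprograms have static storage and pass parameters by copying. Calls may be recursive.
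4. **Cost.** Each application of an operator counts as a command, except that a linear expression counts once, however long it is. The commands of all parallel branches are counted.

A *flat program* has variables with values in $[0,1]$, two of which are called *in* and *out*. Each *location* contains one of the following commands, together with its successor locations. Here $e$ is an affine expression in the variables.

- **Assignment:** $x:=e$, with the promise that $e\in[0,1]$.
- **Test:** branch according to whether $e\le0$ or $e\ge1$, with the promise that one of the two holds.
- **Call** and **return**. The program halts when its main procedure returns.
- **Read** a value into *in*, or **write** the value of *out*.

An input is *legal* if the promises hold throughout its run.

Every NEL program obeying the conventions has a flat form, with length and execution measure larger by at most a constant factor. Parallel branches are run consecutively, and simultaneous assignments use temporaries. Loops and conditionals become tests. Integers and reals are rescaled, and Boolean operations become tests followed by constant assignments.

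For a binary list $q$, IsNull tests $4q$ and Car tests $4q-2$. Cons of a bit $b$ assigns $(q+2b+1)/4$. Cdr makes both tests and, if the list is nonempty with first entry $b$, assigns $4q-2b-1$. Larger alphabets and scalars use the same code in a larger base. A counter is stored as $x=1-2^{-n}$. It is tested through $2x$ and changed by assigning $(x+1)/2$ or $2x-1$.

From now on $L$, $T$ and $I$ refer to the flat program. An expression is *long* if it contains more than two variables. We write $w$ for the number of variables plus the number of long expressions, so $w=O(L)$.

## 3 Compiling NEL

Fix $k\ge1$. We divide the run into rounds of up to $k$ commands and build one block that executes any round.

A *block* is a layered feedforward network whose depth is bounded by an absolute constant. Values needed later are copied from layer to layer, which costs a constant factor in size. A value with a known bound is stored after rescaling to $[0,1]$, and is then held in the sense of Section 1.1.

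### 3.1 Rounds

A return may lead to any of a large number of call sites, so we cannot anticipate $k$ returns by listing their possible targets. Instead we keep together the return addresses that were created together.

The *continuation* is the word consisting of the current location followed by the pending return addresses. A command rewrites the first letter of this word. A call replaces it by two locations, a return deletes it, and any other command replaces it by one location. Only a test has two possible rewritings.

A *context* is a nonempty suffix of a word obtainable from a single location by at most $k$ rewritings, with tests allowed to go either way. There are at most $L(k+1)2^{k+1}$ contexts. Every location is a context, and so is every nonempty suffix of a context.

We store the continuation as a *control stack* of contexts, starting with the entry location alone. A *round* removes the top context $c$ and executes commands from it. It stops as soon as $k$ commands have been executed, a read or write has been executed, or the word has become empty. What remains of the word is pushed back.

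**Lemma 1** *The remaining word is a concatenation of at most two contexts, determined by $c$ and the outcomes of the tests. A halting run takes at most $2(T/k+I)+1$ rounds.*

*Proof.* Let $c=l_1\cdots l_j$, and let $l_i$ be the last of these letters to be rewritten in the round. The remaining word is $\alpha\, l_{i+1}\cdots l_j$, where $\alpha$ arises from $l_i$ by at most $k$ rewritings. Each of $\alpha$ and $l_{i+1}\cdots l_j$ is empty or a context. We push the nonempty ones separately.

At most $T/k+I$ rounds execute $k$ commands or end in a read or write. Each of these raises the stack height by at most one. Every other round pushes nothing and lowers the height by one. As the initial height is one, there are at most $T/k+I+1$ other rounds. □

### 3.2 Tables of Affine Maps

**Lemma 2** *Let $G_{a,b}:\mathbb R^n\to\mathbb R^{n'}$ be affine maps, for $0\le a,b<R$. A block with $O(R(n+n'))$ neurons holds $G_{a,b}(y)$ when given $y\in[0,1]^n$ and the one-hot codes of $a$ and $b$. Its weights are rational affine combinations of the coefficients of the maps.*

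*Proof.* Choose a positive integer $M$ bounding all coordinates of all the maps on the cube. Regard $\hat G_{a,b}=(G_{a,b}+M)/(2M)$ as a linear function of $(1,y)$. For every row $a'$, the first layer computes $z_{a'}=[a'=a]\,(1,y)$ by (1). For every column $b'$, the second layer computes, coordinatewise,

$$\sigma\Big(\sum_{a'}\hat G_{a',b'}(z_{a'})+[b'=b]-1\Big)=[b'=b]\,\hat G_{a,b'}(y).$$

The sum over $b'$ is $\hat G_{a,b}(y)$. □

### 3.3 Access to Variables

A round needs only a few of the variables. Selecting $m$ out of $n$ values directly would take $mn$ neurons. The next lemma replaces this product by a sum. We call the places that store the $n$ values *slots*.

**Lemma 3** *Let $p>m$ be a prime with $p^2\ge n$. Each sequence $z_1,\dots,z_m$ of distinct slots has an address, consisting of $O(m^2)$ integers in $\{0,\dots,p-1\}$, with the following property. There are two fixed blocks, with rational weights and $O(n+m^2p)$ neurons, that take the address and all slot values $x_z\in[0,1]$ as input.*

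- *Fetch returns $x_{z_1},\dots,x_{z_m}$.*
- *Store also takes $y_1,\dots,y_m\in[0,1]$. It returns all slot values, with each $x_{z_s}$ replaced by $y_s$.*

*Proof.* Identify the slots with distinct points of $\mathbb F_p^2$. For $0\le d\le m$ put $h_d(i,j)=j+di$. Two distinct points agree under at most one $h_d$. Hence for each $s$ there is a $d_s$ such that the line $\{h_{d_s}=h_{d_s}(z_s)\}$ contains no other $z_{s'}$. Call it the *private line* of $z_s$. The address consists of all the numbers $h_d(z_s)$ and $d_s$.

Using (1), decode the address and compute

$$P_{s,d,r}=[d=d_s]\wedge[h_d(z_s)=r],\qquad U_{d,r}=\bigvee_s[h_d(z_s)=r],\qquad \mu_z=\bigwedge_dU_{d,h_d(z)}.$$

Clearly $\mu_{z_s}=1$. Any other point $z$ agrees with one of $z_1,\dots,z_m$ under at most $m$ of the $m+1$ functions $h_d$, so $\mu_z=0$.

To fetch, compute

$$V_{d,r}=\sigma\Big(\sum_{z:\,h_d(z)=r}\mu_zx_z\Big).$$

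On the private line of $z_s$ this is $x_{z_s}$. Thus $x_{z_s}=\sum_{d,r}P_{s,d,r}V_{d,r}$.

To store, compute $V'_{d,r}=\sum_sP_{s,d,r}\,y_s$. The private lines are distinct, so this sum has at most one nonzero term. The only private line through $z_s$ is its own. The required new values are therefore

$$\mu_z\,\sigma\Big(\sum_dV'_{d,h_d(z)}\Big)+(1-\mu_z)x_z .$$

Every product above multiplies a bit by a value in $[0,1]$, and takes one neuron by (1). There are $O(1)$ neurons for each slot and $O(m^2p)$ others. □

### 3.4 A Round as a Family of Affine Maps

Put $m=3\cdot2^k$. The slots are the variables, the long expressions, and $m$ dummy variables. The slot of a long expression contains its rescaled value at the start of the round.

Place a marker $\bot$ at the bottom of the control stack. Its round executes nothing, puts $\bot$ back, and reports *done*. Name each context, and $\bot$, by a pair of digits from $\{0,\dots,R-1\}$, where $R=O(\sqrt{k2^kL})$. If the digits of the stack are $d_1d_2\cdots$, read from the top, we store

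$$q=\sum_i(2d_i+1)(2R)^{-i}.$$

Then $\sigma(2Rq-2j)=[d_1\ge j]$, and $2Rq-2d_1-1$ encodes the remaining digits. Applying this twice, a block of size $O(R)$ obtains the one-hot digits of the top context $c$ and the code $q'$ of the rest of the stack. Pushing given contexts onto that rest is an affine function of $q'$.

Represent the possible rounds from $c$ by a complete binary tree of depth $k$. An internal node at depth $j$ stands for command number $j+1$, given the outcomes on the path to it. A node that is not a test is given the constant test value 0. Unreachable nodes, and nodes after the end of the round, do nothing.

A command names at most three slots. These are its target, if any, and either the variables of its short expression or the slot of its long expression. So the tree names at most $m$ slots. Pad them with dummies to a sequence $S(c)$ of exactly $m$ slots, and let $y\in[0,1]^m$ be their values at the start of the round. For now, treat a read as the assignment $\mathit{in}:=0$.

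**Lemma 4** *Along any fixed path of the tree, all test values and all values of variables in $S(c)$ are affine functions of $y$. Their coefficients are rational polynomials of degree at most $k$ in the constants of the program.*

*Proof.* We show by induction that, after $j$ commands, the variables in $S(c)$ are affine in $y$ with coefficients of degree at most $j$. A short expression in the next command uses only such variables. For a long expression $e=e_0+\sum_x e_x\,x$, variables outside $S(c)$ have not changed, so

$$e^{\rm now}=e^{\rm start}+\sum_{\text{variables }x\in S(c)}e_x\,(x^{\rm now}-x^{\rm start}).$$

Here $e^{\rm start}$ is given by the slot of $e$. In both cases the next expression is affine in $y$, with coefficients of degree at most $j+1$. □

Let $\tau_{c,\nu}(y)$ be the test value at node $\nu$. For each leaf $\lambda$, collect into one affine map $Y_{c,\lambda}(y,q')$ the following data:

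- the new values of the slots in $S(c)$, using 0 for long expressions;
- the new code of the control stack;
- three constant flags, indicating a read, a write, or the round of $\bot$.

### 3.5 The Network

The following block takes the variables and $q$ to their values after one round.

1. Decode $c$ and $q'$. Evaluate every long expression, using one neuron for each.
2. Look up the address of $S(c)$ by Lemma 2, applied to constant maps. Fetch $y$ by Lemma 3.
3. By Lemma 2, evaluate all $\tau_{c,\nu}(y)$ and all $Y_{c,\lambda}(y,q')$.
4. Compute $\theta_\nu=\sigma(\tau_{c,\nu}(y))$. Give the edge from $\nu$ to its 1-child the value $\theta_\nu$, and the other edge the value $1-\theta_\nu$. For each leaf put
$$\chi_\lambda=\sigma\big(\text{sum of the edge values on the path to }\lambda\;-\;k+1\big).$$
5. Form $\sum_\lambda\chi_\lambda\,\sigma(Y_{c,\lambda}(y,q'))$, coordinatewise, and store the new slot values by Lemma 3.

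Tests off the true path may violate their promises, so step 4 needs a check. All edge values lie in $[0,1]$. On the true path the promises hold, and every edge has value 1. Any other path leaves the true path through an edge of value 0. Hence $\chi_\lambda$ is exactly 1 at the true leaf and exactly 0 elsewhere. At the true leaf all coordinates of $Y_{c,\lambda}$ lie in $[0,1]$, so step 5 is exact too.

The tables have $O(2^k)$ inputs and $O(4^k)$ outputs. They use $O(4^kR)=O(8^k\sqrt L)$ neurons. By Bertrand's postulate we may take $p=O(m+\sqrt w)$ in Lemma 3, so access to the variables uses $O(w+8^k\sqrt L)$ neurons. The remaining parts are within this bound. The tables have $R^2\,2^{O(k)}=2^{O(k)}L$ connections, and the other parts have no more than $2^{O(k)}L$.

It remains to close the loop. Number the layers $0,\dots,D-1$, and copy the variables and $q$ from the last layer to layer 0. Every connection now leads from a layer to the next one modulo $D$. Data that start in layer 0 are therefore in layer $t\bmod D$ at time $t$, and never mix with the contents of other layers.

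Add a ring of $D$ clock neurons that passes a single 1 along with the data. In the last layer, form the three signals as conjunctions of the flags with the clock. Finally, add $u$ to the neuron of *in* in layer 0. A read is the last command of its round and has just cleared *in*, so this completes it correctly. A write is also last in its round, so *out* has the right value when *valid* is on.

The network executes one round every $D=O(1)$ updates.

## 4 Compiling List Programs

A *list program* is a non-recursive NEL program without input or output statements, whose variables are binary lists or have finite types. Its input is given in its lists. Its list operations are Car, Cdr, Cons, IsNull and assignment. In this section the program is fixed, and constants may depend on it.

To reach the rate $\log_2N$, a round must take a single update. Reading the lists, choosing a leaf and applying its effect can then no longer happen one after another. We let the reading lag $k$ rounds behind, and keep track of where the entries have moved in the meantime.

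### 4.1 Rounds and Their Cases

Absorb the location, the finite variables and the pending calls into a finite *control state*. Let there be $v$ lists, each regarded as padded with blanks. A *position* is a pair consisting of a list and a depth $1,2,\dots$. One step depends only on the control state and the first entries of the lists. Cdr leaves an empty list empty.

As long as no Cdr occurs, the control state and first entries determine their own next values. In a halting run, a stretch without Cdr therefore has at most some constant number $G$ of steps. A round now lasts until $k$ Cdr operations have been made, the program halts, or $k(G+1)$ steps have passed. A halting run with $B$ Cdr operations takes at most $B/k+1$ rounds.

During a round, each list consists of newly pushed entries, possibly followed by a suffix of a list from the start of the round. Examine an original entry when it first reaches the front of some list. Initially $v$ entries are examined, and each Cdr exposes at most one more. So at most $k+v$ entries are examined, all at depth at most $k+1$. At most $v$ of them are blank, since nothing behind a blank need be examined.

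A *case* $\lambda$ consists of a control state and a complete sequence of outcomes of these examinations. Each control state has at most $2^{k+v}(k+v+1)^v$ cases. Exactly one case applies to a given configuration, and cases have three properties.

- **(a)** The condition for $\lambda$ is a conjunction that specifies the control state and some entries of depth at most $k+1$.
- **(b)** Given $\lambda$, the new control state is fixed, and the new list codes are affine in the old ones. Indeed, all deleted and all pushed entries are known.
- **(c)** Given $\lambda$, each new entry at depth $i$ is either a fixed symbol or the old entry at a fixed position of depth at most $i+k$.

A halting state has a single case, which changes nothing.

Let $C_t$ be the configuration after $t$ rounds. Composing the maps in (c) over the last $j$ rounds assigns to each position of $C_t$ its *origin at lag $j$*. This is a fixed symbol or a position of $C_{t-j}$.

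### 4.2 Reading Many Entries

**Lemma 5** *If the code $q$ of a list is held, then one update with $O(2^\kappa)$ neurons makes the network hold the one-hot codes of its first $\kappa$ entries and the code of the remainder.*

*Proof.* Classify lists by their prefix $\omega$ of length $\kappa$, taking $\omega$ to be the entire list if it is shorter. There are fewer than $2^{\kappa+1}$ classes. Put $n_\omega=4^\kappa\operatorname{code}(\omega)$. These are distinct integers below $4^\kappa$, with no digit 2 in base 4.

If $|\omega|<\kappa$, then $4^\kappa q=n_\omega$ on the class. If $|\omega|=\kappa$, then $4^\kappa q\in[n_\omega,n_\omega+1)$. In the second case $n_\omega+1$ is $4^\kappa$ or has a digit 2, so it is not one of the $n_{\omega'}$.

Order the classes by $n_\omega$. It follows that $\sigma(4^\kappa q-n_\omega+1)$ is 1 on class $\omega$ and later classes, and 0 on earlier ones. Consecutive differences give the class indicators, and sums of these give the entries. With one more neuron copying $q$, the network also holds the remainder $4^\kappa q-n_\omega$. □

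### 4.3 One Update per Round

Put $K=(k+1)^2$. At time $t$ the network holds the following, with all discrete data in one-hot form.

1. The control state and the list codes of $C_t$.
2. The entries of $C_t$ at depths up to $k+1$.
3. For $0\le j\le k$, the origins at lag $j$ of the positions of $C_t$ of depth at most $K-jk$. By (c), an origin that is a position has depth at most $K$.
4. For $0\le j\le k$, the first $j(k+3)$ entries of each list of $C_{t-j}$, and the code of its remainder.

We show that one update maintains all four items.

For each case $\lambda$, let $Z_\lambda$ be the sum of the bits in its conjunction (a), minus their number. This quantity is held, by items 1 and 2. It is 0 for the true case and at most $-1$ for every other case.

Write $\chi_\lambda=[\lambda\text{ is the true case}]$. If $f$ and $g$ are held bits or constant bits, one neuron computes

$$\chi_\lambda fg=\sigma(f+g-1+Z_\lambda).\tag{3}$$

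If $A_\lambda$ is a new list code as given by (b), one neuron computes

$$\chi_\lambda A_\lambda=\sigma(A_\lambda+MZ_\lambda),\tag{4}$$

where $M$ is a positive integer bounding $A_\lambda$ on $[0,1]^v$. Sums of such neurons are held after the update.

*Item 1* follows by summing (3) and (4) over the cases.

*Item 3* at lag 0 is constant. Consider lag $j+1$ and a position of depth at most $K-(j+1)k$. A case sends it to a fixed symbol or to a position of depth at most $K-jk$, whose origin at lag $j$ is held. Each bit of the new origin is thus a sum of neurons (3).

*Item 4* at lag 0 is part of item 1. Lag $j+1$ comes from lag $j$ by copying the known entries and applying Lemma 5 with $\kappa=k+3$.

For *item 2*, take a position $z$ of depth at most $k+1$. A case $\lambda$ sends it to a fixed symbol or to a position of depth at most $2k+1=K-k^2$. Item 3 at lag $k$ then supplies its origin $o$ in $C_{t-k}$. Item 4 at lag $k$ supplies the value at $o$, because $k(k+3)\ge K$. So, for each symbol $s$,

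$$[\text{new entry at }z\text{ is }s]=\sum_{\lambda}\sum_o\chi_\lambda\cdot[\text{under }\lambda,\ z\text{ has origin }o]\cdot[o\text{ has value }s].$$

Every term is a single neuron (3).

To start the network, prefix the program with $k+1$ idle rounds. Each has its own control state and a single case, whose condition mentions only that state. Put $C_t=C_0$ for $t<0$. Add a start neuron and input neurons that are zero after time 0. By adding multiples of them to the held quantities, we initialize item 1 correctly, set all origins to the identity, and initialize item 2 and the positive lags of item 4 as for empty lists.

All held bits are then Boolean from the beginning. During the idle rounds the control state alone selects the true case, so items 1 and 3 stay correct. Item 4 at lag $j$ is correct from time $j$ on. Item 2 is therefore correct from time $k+1$ on, when it is first needed.

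One further update copies the results and the halting indicator to output neurons. The total time is at most

$$B/k+k+3.\tag{5}$$

There are $2^kk^{O(1)}$ cases, each using $k^{O(1)}$ neurons. Item 4 uses $2^kk^{O(1)}$ more. Hence the size is $2^kk^{O(1)}$, and all weights are rational.

## 5 Lower Bounds

The bounds in this section apply to all networks of Section 1.1. The weights are arbitrary reals unless stated otherwise.

### 5.1 Time

Consider the list program

$$\textbf{while not }\operatorname{IsNull}(x)\textbf{ do begin }b:=\operatorname{Car}(x);\ x:=\operatorname{Cdr}(x)\textbf{ end},$$

whose result is the last entry $b$. On a list of length $n$ it has $B=n$ and $T=\Theta(n)$.

Suppose that a network with $N$ neurons runs it within time $t$ on all lists of length $n$. Let the initial code $q$ vary over $[0,1]$. On an interval where the state is affine in $q$, the next update creates at most $2N$ breakpoints. So $[0,1]$ splits into at most $(2N+1)^t$ intervals, on each of which all states up to time $t$ are affine in $q$.

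Suppose an interval contains three of the $2^n$ codes. It then contains three consecutive ones. An affine function with values in $\{0,1\}$ at three distinct points is constant. Apply this first to *done*, at the earliest of the three halting times, and then to the result neuron. The three inputs halt together and give the same answer. But codes are ordered lexicographically, so their last entries alternate, a contradiction.

Thus $2(2N+1)^t\ge2^n$, that is,

$$t\ge\frac{n-1}{\log_2(2N+1)}.\tag{6}$$

### 5.2 Weights

Let $\gamma\in(0,1)$ be transcendental. Consider a program that computes $\gamma^n$ from a counter $n$ by repeating $x:=\gamma x$. It has $T=\Theta(n)$.

Suppose a network runs it with rational initial values, and with weights and biases that are rational polynomials in $\gamma$ of degree at most $d\ge1$. At each update, a neuron becomes 0, 1, or its affine argument. By induction, its value at time $t$ is a rational polynomial in $\gamma$ of degree at most $dt$. The result $\gamma^n$ therefore requires $t\ge n/d$.

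### 5.3 Size

Consider first a program that reads $v$ reals from $[0,1]$ and then writes them. It has $w=v+O(1)$. By induction on time, the state of a network that runs it is continuous in the inputs, and the signals do not depend on them. The latter holds because the signals are Boolean and the cube is connected. The state just after the last read determines all $v$ inputs. It gives a continuous injection of $[0,1]^v$ into $\mathbb R^N$, so $N\ge v$ by invariance of domain.

Next, any Boolean function of a list of length $n$ is computed by a decision-tree program with $w=O(1)$, $L=O(2^n)$ and $T=O(n)$. Fix $a>0$, and count the functions computed in time at most $an$ by networks with at most $N\le2^n$ neurons. Such a network has $W=O(N^2)$ real parameters, including its initial values.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): if $s\ge W$, then $s$ polynomials of degree at most $d$ in $W$ variables take at most $(8eds/W)^W$ sign vectors in $\{-,0,+\}^s$. For $s<W$ we add constant polynomials.

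Partition the parameter space update by update. At each update, record which of the three pieces of $\sigma$ each neuron uses on each input. Within a current part, this is determined by the signs of $2N2^n$ polynomials of degree $O(n)$. Each update therefore multiplies the number of parts by at most $2^{O(N^2n)}$.

The final part, together with the choice of designated neurons, determines the function. So there are at most $2^{O(N^2n^2)}$ functions, out of $2^{2^n}$. Some function requires $N=\Omega(2^{n/2}/n)$.

## 6 Conclusions

We can now state the results.

**Theorem 1** *There is a compiler that, given a NEL program obeying the conventions of Section 2 and an integer $k\ge1$, produces a network that runs the program exactly, with*

$$\text{size }\ O\big(w+8^k\sqrt L\big)\qquad\text{and time }\ O(T/k+I+1).$$

*The network has $2^{O(k)}L$ connections. Its weights are rational polynomials of degree at most $k$ in the constants of the flat program. In particular:*

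1. *Size $O(L)$ suffices for time $O(T/\log L+I+1)$.*
2. *For fixed $\varepsilon>0$ and every $N\ge w+L^{1/2+\varepsilon}$, size $O(N)$ suffices for time $O(T/\log N+I+1)$.*

*The implied constants depend only on the bound on declared type sizes and, in part 2, on $\varepsilon$.*

*Proof.* Section 3.5 gives the network and its size, Lemma 1 its time, and Lemmas 2 to 4 its weights. For part 1, take $k=\max(1,\lfloor\frac16\log_2L\rfloor)$. For part 2, we have $\sqrt L\le N^{1/(1+2\varepsilon)}$, so we may take $k=\max(1,\lfloor\frac{2\varepsilon}{1+2\varepsilon}\log_8N\rfloor)$. □

**Theorem 2** *Fix a list program, as defined in Section 4. For every sufficiently large $N$, it is run by a network with at most $N$ neurons and rational weights, in time at most*

$$\frac{B}{\log_2N-O(\log\log N)}+O(\log N),$$

*where $B$ is the number of Cdr operations executed. The implied constants depend on the program.*

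*Proof.* The network of Section 4.3 has size $2^kk^{O(1)}$. Take the largest $k$ for which this is at most $N$, and apply (5). □

**Theorem 3** *In the model of Section 1.1:*

1. *There is a list program with $T=\Theta(B)$ on which every network of $N$ neurons has worst-case time at least $(B-1)/\log_2(2N+1)$. Thus the order $T/\log N$ in Theorem 1 and the leading constant in Theorem 2 are optimal.*
2. *There is a program with one real constant on which every network with rational initial values, and with weights that are rational polynomials of degree at most $d\ge1$ in that constant, needs time $\Omega(T/d)$.*
3. *Some programs need $\Omega(w)$ neurons. For every fixed bound $O(T)$ on the time, some programs with $w=O(1)$ need $\Omega(\sqrt L/\log L)$ neurons.*

*Proof.* These are the results of Sections 5.1, 5.2 and 5.3, respectively. □

We have not determined the leading constant for programs with real variables. We have also not treated clipping commands $x:=\sigma(e)$ with $e$ unrestricted, which lie outside our conventions. Extending Theorem 1 to them would give exact networks of bounded depth for the maximum of arbitrarily many reals, the question studied by Hertrich et al. (2021).
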